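# A SHORT PROOF OF DUREA'S MULTIPLIER RULE FOR BORWEIN PROPER MINIMA

Claude

*Autonomous unpublished manuscript*

Durea proved a local Lagrange multiplier rule for Borwein proper minimizers of set-valued problems ordered by cones with nonempty interior. It has two convexity hypotheses: the objective is subconvexlike at the optimal value, and a localized image set $L$ is convex. We derive the rule from one inequality, obtained by separating a point from $L$ itself. The proof needs only weak minimality and the convexity of $L$, and it does not shrink the given neighborhood.

## 1. Preliminaries

Let $X$, $Y$, and $Z$ be real normed spaces, and let $Q\subset Y$ and $R\subset Z$ be convex cones that contain the origin and have nonempty interiors. We assume $Q\neq Y$, that is, $0\notin\operatorname{int}Q$; this holds for every pointed cone in a nonzero space. The dual cone of $Q$ is $Q^+=\{y^*\in Y^*\mid y^*\ge 0\text{ on }Q\}$, and $R^+$ is defined likewise. We use the elementary relations

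$$
Q+t\operatorname{int}Q\subset\operatorname{int}Q\quad(t>0),\qquad Q\subset\operatorname{cl}(\operatorname{int}Q),
\tag{1.1}
$$

and their analogues for $R$. The second follows from the first on letting $t\downarrow0$.

Given $A\subset X$ and set-valued maps $F:X\rightrightarrows Y$ and $G:X\rightrightarrows Z$, consider the problem

$$
\min F(x)\quad\text{subject to}\quad x\in A,\quad G(x)\cap(-R)\neq\varnothing .
\tag{P}
$$

Its feasible set is $K=\{x\in A\mid 0\in G(x)+R\}$, and $F(K)=\bigcup_{x\in K}F(x)$. The Bouligand cone $T_B(D,\bar y)$ consists of the vectors $u$ for which there are $t_n\downarrow0$ and $u_n\to u$ with $\bar y+t_nu_n\in D$.

*Definition 1.1.* Let $\bar x\in K$ and $\bar y\in F(\bar x)$. The pair $(\bar x,\bar y)$ is

(i) a weak minimizer of (P) if $\bar y\notin F(K)+\operatorname{int}Q$;

(ii) (see [1]) a Borwein proper minimizer of (P) if $T_B(F(K)+Q,\bar y)\cap(-Q)=\{0\}$.

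For an open set $V\subset Y$, put

$$
L_V=\bigcup_{x\in A}\big((F(x)+\operatorname{int}Q)\cap V\big)\times\big(G(x)+\operatorname{int}R\big).
\tag{1.2}
$$

This is the set $L$ of [4, (4.17)]. It is a union of open sets, so it is open.

The only result we use without proof is the basic geometric form of the Hahn–Banach theorem. It is a special case of the separation theorem used in [4].

THEOREM 1.2 (see [2, Lemma 1.3]). *If $C$ is an open convex subset of a real normed space $E$ and $p\in E\setminus C$, then some $\ell\in E^*$ satisfies $\ell(c)>\ell(p)$ for every $c\in C$.*

## 2. Local optimality conditions

Obtaining multipliers by separation in the image space $Y\times Z$ is a classical idea; see Giannessi [6] and, for set-valued maps, Corley [3]. Versions under weaker global convexity assumptions appear in Frenk and Kassay [5], Li [7], and Schrage [8, Lemma 4.1]. The closest earlier result is Durea's [4, Theorem 4.7], where convexity is required only near the optimal value. We know of no proof of that local theorem other than the original one.

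In the global case, the image set is stable under addition of $Q\times R$, and this gives the signs of the multipliers. Truncation by $V$ destroys that stability, and the proof in [4] restores it by passing to a larger set. The observation behind our proof is that stability is not needed. Feasibility already forces $L_V$ to contain all short steps from $(\bar y,0)$ into $\operatorname{int}Q\times\operatorname{int}R$, and these steps determine the signs.

THEOREM 2.1. *Let $(\bar x,\bar y)$ be a weak minimizer of* (P), *and let $V$ be an open neighborhood of $\bar y$ such that $L_V$ is convex. Then there is a nonzero pair $(y^*,z^*)\in Q^+\times R^+$ such that*

$$
y^*(y)+z^*(z)\ge y^*(\bar y)\quad\text{for all } x\in A,\ y\in(F(x)+Q)\cap V,\ z\in G(x)+R,
\tag{2.1}
$$

*and $z^*$ vanishes on $G(\bar x)\cap(-R)$.*

*Proof.* If $x\in A$ and $0\in G(x)+\operatorname{int}R$, then $x$ is feasible, so $\bar y\notin F(x)+\operatorname{int}Q$. Thus $(\bar y,0)\notin L_V$, and Theorem 1.2 gives $(y^*,z^*)\in Y^*\times Z^*$ with

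$$
y^*(v)+z^*(w)>y^*(\bar y)\quad\text{for all }(v,w)\in L_V .
\tag{2.2}
$$

Take $x,y,z$ as in (2.1), $q\in\operatorname{int}Q$, and $r\in\operatorname{int}R$. By (1.1) and the openness of $V$, the point $(y+tq,z+tr)$ lies in $L_V$ for all small $t>0$. For these $t$,

$$
y^*(y-\bar y)+z^*(z)+t\big(y^*(q)+z^*(r)\big)>0 .
\tag{2.3}
$$

All the assertions follow from this inequality.

Letting $t\downarrow0$ gives (2.1).

Since $\bar x$ is feasible, we may take $(x,y,z)=(\bar x,\bar y,0)$ in (2.3), which gives $y^*(q)+z^*(r)>0$. Hence $(y^*,z^*)$ is nonzero and, by continuity and (1.1), nonnegative on $Q\times R$. This means that $y^*\in Q^+$ and $z^*\in R^+$.

Finally, let $\bar z\in G(\bar x)\cap(-R)$. Then (2.1) at $(\bar x,\bar y,\bar z)$ gives $z^*(\bar z)\ge0$, while $z^*\in R^+$ gives $z^*(\bar z)\le0$. $\square$

*Remark 2.2.* Suppose that some $x\in A$ satisfies $(F(x)+Q)\cap V\ne\varnothing$ and $G(x)\cap(-\operatorname{int}R)\neq\varnothing$. Then $L_V$ contains a point of the form $(v,0)$, and (2.2) shows that $y^*\neq0$.

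The choice $V=Y$ also recovers the global rule [4, Theorem 2.15], which is not needed in Section 3. A set $S$ is called nearly convex if $\alpha S+(1-\alpha)S\subset S$ for some $\alpha\in(0,1)$.

COROLLARY 2.3. *Let $(\bar x,\bar y)$ be a weak minimizer of* (P), *and put $M=\bigcup_{x\in A}F(x)\times G(x)$. Suppose that $M+(\operatorname{int}Q\times\operatorname{int}R)$ is convex or that $M+(\operatorname{int}Q\times R)$ is nearly convex. Then the conclusion of Theorem 2.1 holds with $V=Y$. If also $F$ has nonempty values on $A$ and $G(A)\cap(-\operatorname{int}R)\ne\varnothing$, then $y^*\neq0$.*

*Proof.* Put $O=\operatorname{int}Q\times\operatorname{int}R$, so that $L_Y=M+O$. By Theorem 2.1 and Remark 2.2, it suffices to show that $L_Y$ is convex when $S=M+(\operatorname{int}Q\times R)$ is nearly convex.

The set $\operatorname{cl}S$ is then nearly convex too. It is in fact convex, as is well known: a closed nonconvex set meets some nondegenerate segment exactly in its endpoints, which near convexity forbids. Since $O$ is open, $\operatorname{cl}S+O=S+O=L_Y$. Thus $L_Y$ is a sum of two convex sets. $\square$

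## 3. Application: Borwein proper minima

The next statement is [4, Theorem 4.7] without its hypothesis that $F$ be subconvexlike at $\bar y$ with respect to $K$. As in [4], $\langle D,y^*\rangle$ denotes $\{y^*(d)\mid d\in D\}$, and an inequality involving sets is required for all their elements.

THEOREM 3.1. *Let $(\bar x,\bar y)$ be a Borwein proper minimizer of* (P), *and let $V$ be an open convex neighborhood of $\bar y$ such that $L_V$ is convex. Then there is a nonzero pair $(y^*,z^*)\in Q^+\times R^+$ such that*

$$
\langle F(x)\cap V,y^*\rangle+\langle G(x),z^*\rangle\ge\langle\bar y,y^*\rangle\quad\text{for all }x\in A,
\tag{3.1}
$$

*and $0\in\langle G(\bar x),z^*\rangle$.*

*Proof.* We check the standard fact that $(\bar x,\bar y)$ is a weak minimizer. If $\bar y=y+q$ with $y\in F(K)$ and $q\in\operatorname{int}Q$, then $\bar y-tq=y+(1-t)q\in F(K)+Q$ for $0<t<1$. So $-q$ is a nonzero element of $T_B(F(K)+Q,\bar y)\cap(-Q)$, a contradiction.

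Theorem 2.1 therefore applies. Inequality (3.1) is a special case of (2.1), and $z^*$ vanishes on the nonempty set $G(\bar x)\cap(-R)$. $\square$

*Remark 3.2.* The separation principle and the final complementarity argument are shared with the proof in [4]. That proof has three further stages, all of which disappear here.

(i) It uses subconvexlikeness to replace the Bouligand cone by the closed cone generated by $((F(K)+Q)\cap V)-\bar y$, after shrinking $V$. This rests on [4, Proposition 4.2], hence on [4, Lemmas 1.7 and 3.10], and on the calculus of tangent cones.

(ii) It forms the larger set $L_V+(\operatorname{int}Q\times\{0\})$, shows that this set misses $(\bar y,0)$, and separates the point from it.

(iii) It returns from that set to the values of $F$ by means of the closure identity in [4, Lemma 1.7].

We close with an example showing that the neighborhood cannot be removed from the conclusion. Thus Theorem 3.1 covers problems for which the global rule fails.

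*Example 3.3.* Let $X=Z=\mathbb R$, $Y=\mathbb R^2$, $Q=\mathbb R^2_+$, $R=\mathbb R_+$, $A=\{0,1,2\}$, and $G\equiv\{-1\}$. Put

$$
F(0)=\{(0,0)\},\qquad F(1)=\{(-2,1)\},\qquad F(2)=\{(1,-2)\}.
\tag{3.2}
$$

Take $\bar x=0$, $\bar y=(0,0)$, and $V=(-1,1)^2$. Then $(F(K)+Q)\cap V=Q\cap V$, so the Bouligand cone equals $Q$ and $(\bar x,\bar y)$ is a Borwein proper minimizer. The set $L_V=(0,1)^2\times(-1,\infty)$ is convex, so Theorem 3.1 applies.

The condition $0\in\langle G(\bar x),z^*\rangle$ forces $z^*=0$. If (3.1) held with $Y$ in place of $V$ for some $y^*=(a,b)\in\mathbb R^2_+$, we would have $b\ge2a$ and $a\ge2b$, and hence $y^*=0$ as well.

## References

[1] J. M. Borwein, *Proper efficient points for maximizations with respect to cones*, SIAM J. Control Optim. **15** (1977), no. 1, 57–63.

[2] H. Brezis, *Functional Analysis, Sobolev Spaces and Partial Differential Equations*, Universitext, Springer, New York, 2011.

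[3] H. W. Corley, *Existence and Lagrangian duality for maximizations of set-valued functions*, J. Optim. Theory Appl. **54** (1987), no. 3, 489–501.

[4] M. Durea, *Global and local optimality conditions in set-valued optimization problems*, Int. J. Math. Math. Sci. **2005** (2005), no. 11, 1693–1711.

[5] J. B. G. Frenk and G. Kassay, *On classes of generalized convex functions, Gordan-Farkas type theorems, and Lagrangian duality*, J. Optim. Theory Appl. **102** (1999), no. 2, 315–343.

[6] F. Giannessi, *Theorems of the alternative and optimality conditions*, J. Optim. Theory Appl. **42** (1984), no. 3, 331–365.

[7] Z. F. Li, *A theorem of the alternative and its application to the optimization of set-valued maps*, J. Optim. Theory Appl. **100** (1999), no. 2, 365–375.

[8] C. Schrage, *Remarks on Lagrange multiplier rules in set valued optimization*, preprint, 2016, arXiv:1612.00255.
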